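\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Walls between Rank Regions\\ in Semidefinite and Quadratic Optimization}}
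\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The cost functions of a semidefinite program fall into regions according to the rank of the optimal matrix. For generic constraints, we find the degree of the wall between any two consecutive regions. We do this for semidefinite programs, and for Shor relaxations with quadratic, Euclidean distance and linear objectives. The case of rank one proves the formulas conjectured by Cifuentes, Harris and Sturmfels for the boundary of the SDP-exact region.
\end{abstract}

\section{Introduction}

Fix quadratic polynomials ${\bf f}=(f_1,\ldots,f_m)$ in $n$ variables, with zero set $V_{\bf f}$, and let the quadratic objective $g$ vary in the problem
\begin{equation}\label{eq:qp}
\min_{x\in\RR^n}\ g(x)\quad\text{subject to}\quad x\in V_{\bf f}.
\end{equation}
The Shor relaxation of \eqref{eq:qp} is a semidefinite program (SDP) in a symmetric matrix $X$ of size $n+1$. Its \emph{rank-$r$ region} $\cR_r$ consists of the objectives that have a strictly complementary solution with $\rank(X)=r$. The first of these, $\cR_1$, is the \emph{SDP-exact region} of Cifuentes, Harris and Sturmfels \cite{CHS}. Consecutive regions $\cR_r$ and $\cR_{r+1}$ meet along a hypersurface $\cW_r$, which we call a \emph{wall}. We determine the degrees of all the walls.

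\begin{example}[Rank one]
In the Euclidean distance (ED) problem we have $g(x)=\|x-u\|^2$, so the regions lie in $\RR^n$. For generic ${\bf f}$, the boundary of $\cR_1$ is the image of a Segre product under a linear projection $\pi$. Its degree is $m2^m\binom nm/\deg(\pi)$ by \cite[Theorem 5.6]{CHS}. The factor $\deg(\pi)$ is $2$ for $m=1$. That it equals $1$ for $m\ge2$ is \cite[Conjecture 5.7]{CHS}, checked there by computer for $n\le6$. We prove this conjecture, as well as its companion for linear objectives.
\end{example}

\begin{example}[$m=n=5$]
Five generic quadrics in five variables have $32$ common zeros. The optimal matrix of the relaxation can have rank one, two or three. For the ED problem, the wall $\cW_1$ has degree $160$, with one quintic for each zero. We shall see that $\cW_2$ has degree $1020$. This number becomes $600$ for linear objectives and $1330$ for arbitrary quadratic objectives.
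\end{example}

Our starting point is \cite{CHS}, which has four degree theorems, all for rank one. They concern generic SDP (Theorem 2.6) and the relaxation of \eqref{eq:qp} with quadratic, ED and linear objectives (Theorems 3.5, 5.6 and 5.10). The last two contain the undetermined factor $\deg(\pi)$. The geometry of the regions of higher rank is posed as an open problem in \cite[Remark 2.3]{CHS}. Our main result extends all four theorems to every rank and leaves no undetermined factor.

The answer is expressed through the algebraic degree of SDP, which was introduced in \cite{NRS} and has closed formulas \cite{BR,MMMSV}. Later work on SDP-exactness gives sufficient conditions \cite{WK} and invariance properties \cite{LR}. The failure of strict complementarity is studied for Max-Cut in \cite{CT}, and changes of rank along a line of costs in \cite{MT}. We know of no earlier proof of the conjecture, and of no earlier formula for the degree of $\cW_r$ with $r\ge2$.

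Section \ref{s:2} defines the walls and states the main result, Theorem \ref{thm:main}. Its proof takes three steps. In Section \ref{s:3} we show that a generic point of a wall comes from only one solution of the critical equations. In Section \ref{s:4} we compute the multidegrees of a variety of pairs of matrices and of three of its projections. In Section \ref{s:5} we show that these multidegrees count the solutions along a line of costs. Section \ref{s:6} returns to the real regions and to the conjectures of \cite{CHS}.

\section{Rank Regions and Their Walls}\label{s:2}

Put $d=n+1$, $l=m+1$ and $N=\binom{d+1}2$. We assume $d\ge3$ and $2\le l\le N-2$. Let $\cS^d$ be the space of symmetric $d\times d$ matrices, indexed by $0,\ldots,n$, with the pairing $X\bullet Y={\rm trace}(XY)$. It has the basis $E_{ii}=e_ie_i^T$ and $E_{ij}=e_ie_j^T+e_je_i^T$ for $i<j$. After recombining the constraints, an SDP with nonzero right hand side reads
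\begin{equation}\label{eq:sdp}
\min\ C\bullet X\quad\text{subject to}\quad A_0\bullet X=1,\quad A_1\bullet X=\cdots=A_m\bullet X=0,\quad X\succeq0.
\end{equation}
Its critical equations, in the unknowns $X$ and $\lambda=(\lambda_0,\ldots,\lambda_m)$, are
\begin{equation}\label{eq:crit}
A_0\bullet X=1,\qquad A_i\bullet X=0\ \ (1\le i\le m),\qquad Y=C-\sum_{i=0}^m\lambda_iA_i,\qquad XY=0.
\end{equation}
We consider four families, numbered $j=0,1,2,3$. Each has an affine space $\cA$ of constraints $A=(A_0,\ldots,A_m)$ and an affine space $\cC$ of costs. The matrices $A_1,\ldots,A_m$ are always arbitrary.
\begin{center}
\begin{tabular}{clll}
\toprule
$j$ & family & $A_0$ & cost $C$\\
\midrule
0 & (SDP) & arbitrary & arbitrary\\
1 & (QP) & $E_{00}$ & arbitrary\\
2 & (ED) & $E_{00}$ & lower right $n\times n$ block is $I_n$\\
3 & (Lin) & $E_{00}$ & lower right $n\times n$ block is $0$\\
\bottomrule
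\end{tabular}
\end{center}
The last three are the Shor relaxations of \eqref{eq:qp}, where $A_i$ and $C$ are the matrices of $f_i$ and $g$. We keep the constant term $c_{00}$ of $g$, which affects no degree. Until Section \ref{s:6} we work over $\CC$.

The \emph{conormal varieties} and \emph{boundary varieties} in $\cS^d\times\cS^d$ are
\begin{align*}
CV_r&=\{(X,Y):XY=0,\ \rank X\le r,\ \rank Y\le d-r\},\\
BV_r&=\{(X,Y):XY=0,\ \rank X\le r,\ \rank Y\le d-r-1\}=CV_r\cap CV_{r+1}.
\end{align*}
The group $GL_d$ acts by $(X,Y)\mapsto(gXg^T,g^{-T}Yg^{-1})$, with $A_i$ and $C$ transforming like $Y$. A basis adapted to $\im X\subseteq\ker Y$ shows that the pairs with $XY=0$ and ranks $(a,b)$ form one orbit, of dimension $N-\binom{d-a-b+1}2$. Hence $CV_r$ and $BV_r$ are orbit closures, of dimensions $N$ and $N-1$.

\begin{definition}
Fix $A\in\cA$. The \emph{wall} $\cW_r$ is the Zariski closure of the set of $C\in\cC$ for which \eqref{eq:crit} has a solution with $(X,Y)\in BV_r$.
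\end{definition}

Give the entries of $X$ degree $s$ and those of $Y$ degree $t$. By \cite[Theorem 10]{NRS}, the algebraic degrees of SDP are the coefficients of the multidegree
\begin{equation}\label{eq:cv}
[CV_k]=\sum_l\delta(l,d,d-k)\,s^{N-l}t^l\qquad(1\le k\le d-1).
\end{equation}
They vanish outside the \emph{Pataki range} $\binom{k+1}2\le l\le kd-\binom k2$. For $l\ge1$ we define
\begin{equation}\label{eq:w}
w_r(l,d)=\sum_{k=1}^r\Bigl((d-k)\,\delta(l,d,d-k)-k\,\delta(l+1,d,d-k)\Bigr)\quad\text{if }d>r,
\end{equation}
and $w_r(l,d)=0$ if $d\le r$. Here is our main result.

\begin{theorem}\label{thm:main}
Let $1\le r\le d-2$, and suppose that $r$ and $r+1$ are both in the Pataki range:
\begin{equation}\label{eq:range}
\binom{r+2}2\ \le\ l\ \le\ rd-\binom r2.
\end{equation}
In each of the four families, with generic constraints, the wall $\cW_r$ is a hypersurface in $\cC$. For a generic point on any of its components, \eqref{eq:crit} has exactly one solution with $(X,Y)\in BV_r$. Writing $w=w_r$, the degree of $\cW_r$ is
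\begin{align*}
\beta_{SDP}&=w(l,d),\\
\beta_{QP}&=w(l,d)-w(l,d-1),\\
\beta_{ED}&=w(l,d)-2w(l,d-1)+w(l,d-2),\\
\beta_{Lin}&=w(l,d)-4w(l,d-1)+3w(l,d-2)\\
&\qquad+\frac{2}{d-2}\Bigl((l+1)\,w(l,d-2)+(l-1)\,w(l-1,d-2)\Bigr).
\end{align*}
The walls for two different ranks that satisfy \eqref{eq:range} have no common component.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{c|rrr|rrr|rrr|rrr}
\toprule
&\multicolumn{3}{c|}{$\beta_{SDP}$}&\multicolumn{3}{c|}{$\beta_{QP}$}&\multicolumn{3}{c|}{$\beta_{ED}$}&\multicolumn{3}{c}{$\beta_{Lin}$}\\
$l\backslash d$&4&5&6&4&5&6&4&5&6&4&5&6\\
\midrule
6&40&350&1680&40&310&1330&40&270&1020&40&200&600\\
7&20&500&3960&20&480&3460&20&460&2980&20&420&2220\\
8&&350&5460&&350&5110&&350&4760&&350&4130\\
9&&105&4620&&105&4515&&105&4410&&105&4200\\
\bottomrule
\end{tabular}
\caption{Degrees of the wall between rank two and rank three.}\label{tab}
\end{table}

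Table \ref{tab} lists some values for $r=2$. For $r=1$, the range \eqref{eq:range} is $3\le l\le d$, and the first two formulas are those of \cite[Theorems 2.6 and 3.5]{CHS}. The remaining values of $l$ behave as follows.

\begin{proposition}\label{prop:edge}
Let $1\le r\le d-2$ and let the constraints be generic. If $l>rd-\binom r2$ then $\cW_r$ is empty. If $l<\binom{r+2}2-1$ then it has codimension at least two. If $l=\binom{r+2}2-1$ then it is a hypersurface, and its degree is the number in Theorem \ref{thm:main} divided by $r+1$. The one exception is {\rm(Lin)} with $r=m=1$, where that number is zero and $\cW_1$ contains only constant costs.
\end{proposition}

\begin{example}[$r=2$, $l=5$, $d=4$]
The four degrees are $8,7,6,4$. Here $Y$ has rank one on the wall. For (SDP), the wall is a cone over a generic projection of the Veronese threefold, which has degree $8$. For (QP), the center of projection meets the threefold in $E_{00}$, and the degree drops to $7$. For (Lin), the span of the quadratic parts of $f_1,\ldots,f_4$ contains four squares up to scaling, and each contributes a hyperplane.
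\end{example}

\begin{remark}
By Proposition \ref{prop:edge}, the value in \cite[Theorem 3.5]{CHS} counts the wall twice when $m=1$. For the objective $x^TQx+2c^Tx$ on the unit circle, the wall is the cubic $\det(c\,|\,Qc)=0$.
\end{remark}

\section{Recovering the Solution from the Wall}\label{s:3}

A generic point of a discriminant determines the singular point that produced it, because that point can be read off from the tangent hyperplane \cite[Chapter 1]{GKZ}. We adapt this classical idea. To get enough information from the tangent hyperplane, we let the constraints vary along with the cost.

Fix $1\le r\le d-2$. Put $q=d-r-1$ and $\bar\lambda=(\lambda_1,\ldots,\lambda_m)$. Let $\cI_r$ be the variety of all $(X,\lambda,A,C)$ that satisfy \eqref{eq:crit} with $(X,Y)\in BV_r$, and let $\Phi:\cI_r\to\cA\times\cC$ be the projection. In (Lin) we omit the constant costs $C\in\CC E_{00}$ from $\cI_r$. This is harmless: they have codimension $n\ge2$, and they lie in the closure of the other points of $\cW_r$ whenever there are any. We shall twice use the following observation:
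\begin{equation}\label{eq:obs}
\text{if $Y\ne0$ has zero lower right block and $XY=0$, then $Xe_0=0$.}
\end{equation}
Indeed, $e_0$ lies in the image of such a matrix $Y$.

\begin{lemma}\label{lem:irr}
The variety $\cI_r$ is irreducible of dimension $\dim\cA+\dim\cC-1$. Its generic point has $\rank X=r$ and $\rank Y=q$.
\end{lemma}

\begin{proof}
In (SDP), choose $(X,Y)\in BV_r$ with $X\ne0$, then $A$ subject to $l$ independent linear equations, and then any $\lambda\in\CC^l$. This determines $C$. In (QP), do the same, starting from the irreducible variety $BV_r\cap\{x_{00}=1\}$ of dimension $N-2$ and imposing $m$ equations on $A$.

In the other two families $\bar\lambda\ne0$. For (ED) this holds because $\rank Y<n$, and for (Lin) it follows from \eqref{eq:obs}. Choose $(X,Y)\in BV_r\cap\{x_{00}=1\}$, a cost $C$ and a vector $\bar\lambda\neq0$. The conditions on $A$ are $A_i\bullet X=0$ and $\sum_{i\ge1}\lambda_iA_i\equiv C-Y$ modulo $E_{00}$. These $m+N-1$ linear equations are independent, since $x_{00}\ne0$. The remaining unknown $\lambda_0$ is then determined. In every case, $\cI_r$ is an affine bundle over an irreducible base and has the stated dimension.
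\end{proof}

At a point of $\cI_r$, we linearize \eqref{eq:crit} with $A$ and $C$ fixed. The unknowns are $X'$ and $\lambda'$:
\begin{equation}\label{eq:lin}
A_i\bullet X'=0\ \ (0\le i\le m),\qquad Y'=-\sum_{i=0}^m\lambda_i'A_i,\qquad X'Y+XY'=0.
\end{equation}
Suppose the ranks are $(r,q)$. In a suitable basis, $X=\diag(I_r,0,0)$ and $Y=\diag(0,0,I_q)$, with blocks of sizes $r,1,q$. The last equation in \eqref{eq:lin} then says that
\begin{equation}\label{eq:blocks}
X'=\begin{pmatrix}*&*&B\\ *&\xi&0\\ B^T&0&0\end{pmatrix},\qquad
Y'=\begin{pmatrix}0&0&-B\\ 0&\eta&*\\ -B^T&*&*\end{pmatrix}.
\end{equation}
These pairs form a space of dimension $N+1$, so \eqref{eq:lin} always has a nonzero solution. The tangent space of $BV_r$ is the subspace $\xi=\eta=0$. Note that $X'\bullet Y=X\bullet Y'=0$.

\begin{definition}
A point of $\cI_r$ with ranks $(r,q)$ is \emph{regular} if the nonzero solution of \eqref{eq:lin} is unique up to scaling and satisfies
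\[
\xi\eta\ne0,\qquad\rank B=\min(r,q),\qquad X'e_0\ne0,\qquad\bar\lambda\text{ and }\bar\lambda'\text{ are linearly independent}.
\]
\end{definition}

The condition on $X'e_0$ refers to the original basis. The others do not depend on a basis: $\xi$ and $\eta$ represent the restrictions of the forms $X'$ and $Y'$ to $\ker X$ and $\ker Y$, and $\rank B=\rank X'Y$. Regularity is therefore a Zariski open condition.

\begin{lemma}\label{lem:reg}
If \eqref{eq:range} holds, then $\cI_r$ has a regular point in each of the four families.
\end{lemma}

\begin{proof}
Take $X=\diag(I_r,0,0)$ and $Y=\diag(0,0,I_q)$. Put $k=l-\binom{r+2}2$. Then \eqref{eq:range} says that $0\le k<rq$. Choose nonzero, pairwise orthogonal real $r\times q$ matrices $B_0,\ldots,B_k$, where $B_0$ has full rank and nonzero first row. Let $\hat B_i\in\cS^d$ have corner blocks $B_i$ and $B_i^T$, and zeros elsewhere. Set
\[
A_0=E_{00},\qquad A_1=E_{0r}-Y,\qquad A_2=E_{rr}-\hat B_0.
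\]
As the other constraints take $\hat B_1,\ldots,\hat B_k$, the matrices $E_{ii}-E_{00}$ for $0<i<r$, and the matrices $E_{ab}$ for $a<b\le r$ with $(a,b)\ne(0,r)$. This makes $l$ constraints in all. With $C=E_{0r}$ and $\lambda=(0,1,0,\ldots,0)$ we obtain a point of $\cI_r$ for (Lin), (QP) and (SDP).

We solve \eqref{eq:lin}. The zero blocks of $Y'$ force it to be a combination of $A_2,\hat B_1,\ldots,\hat B_k$. Hence $B=\eta B_0+\sum_{i\ge1}\gamma_iB_i$. The equations $\hat B_i\bullet X'=0$ give $\gamma_i=0$, and $A_2\bullet X'=0$ gives $\xi=2\eta\|B_0\|^2$. The other constraints force the starred entries of $X'$ to vanish. So, up to scaling,
\[
X'=2\|B_0\|^2E_{rr}+\hat B_0,\qquad Y'=A_2,\qquad\lambda'=(0,0,-1,0,\ldots,0).
\]
This point is regular.

Regular points are now dense for (QP), so one of them has a cost with invertible lower right block. A change of basis $\diag(1,g)$ turns that block into $I_n$ and preserves regularity. This settles (ED).
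\end{proof}

A solution of \eqref{eq:lin} defines a linear form on the tangent space of $\cA\times\cC$:
\begin{equation}\label{eq:conormal}
(\dot A,\dot C)\ \longmapsto\ X'\bullet\dot C-\sum_{i=0}^m(\lambda_iX'+\lambda_i'X)\bullet\dot A_i.
\end{equation}
In all four families, $\dot C$ can be any of $E_{00},\ldots,E_{0n}$, and $\dot A_1,\ldots,\dot A_m$ are arbitrary.

\begin{lemma}\label{lem:conormal}
\begin{enumerate}
\item[(a)] At a point with ranks $(r,q)$, the form \eqref{eq:conormal} vanishes on the image of the differential of $\Phi$.
\item[(b)] Let $p\in\cI_r$ and $\tilde p\in\cI_{\tilde r}$ be regular points over the same $(A,C)$. If their forms \eqref{eq:conormal} are proportional, then $r=\tilde r$ and $p=\tilde p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a tangent vector to $\cI_r$, the pair $(\dot X,\dot Y)$ has the shape \eqref{eq:blocks} with zero middle entries. Hence $X'\bullet\dot Y=Y'\bullet\dot X$. Differentiating \eqref{eq:crit} and using \eqref{eq:lin}, we find
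\[
X'\bullet\dot Y=X'\bullet\dot C-\sum_i\lambda_iX'\bullet\dot A_i,\qquad
Y'\bullet\dot X=-\sum_i\lambda_i'A_i\bullet\dot X=\sum_i\lambda_i'X\bullet\dot A_i.
\]

(b) Rescale so that the two forms are equal. Then $X'e_0=\tilde X'e_0\ne0$ and
\begin{equation}\label{eq:same}
\lambda_iX'+\lambda_i'X=\tilde\lambda_i\tilde X'+\tilde\lambda_i'\tilde X\qquad(1\le i\le m).
\end{equation}
Pairing with $A_0$ gives $\lambda_i'=\tilde\lambda_i'$. Multiplying by $e_0$ gives $(\lambda_i-\tilde\lambda_i)X'e_0=\lambda_i'(\tilde X-X)e_0$. So there is a scalar $\tau$ with $\tilde\lambda_i=\lambda_i-\tau\lambda_i'$ for all $i\ge1$. Now \eqref{eq:same} becomes
\[
\lambda_i(X'-\tilde X')+\lambda_i'(X+\tau\tilde X'-\tilde X)=0\qquad(1\le i\le m).
\]
As $\bar\lambda$ and $\bar\lambda'$ are independent, $\tilde X'=X'$ and $\tilde X=X+\tau X'$. For the index $0$ we have $\lambda_0'=-X\bullet Y'=0$ and $\tilde\lambda_0-\lambda_0=C\bullet(\tilde X-X)=\tau\,Y\bullet X'=0$. Therefore $\tilde Y=Y-\tau Y'$.

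Suppose $\tau\ne0$. By \eqref{eq:blocks}, both $\tilde X$ and $\tilde Y$ are block anti-triangular, of rank at least $2\rank B+1$. Thus $\min(\tilde r,\tilde q)>\min(r,q)$. Exchanging $p$ and $\tilde p$ gives the opposite inequality. Hence $\tau=0$.
\end{proof}

\begin{proposition}\label{prop:bir}
Assume \eqref{eq:range} and let $A$ be generic. Then $\cW_r$ is a hypersurface, and a generic point on any of its components has exactly one preimage in $\cI_r$. The walls for two such ranks have no common component.
\end{proposition}

\begin{proof}
A tangent vector to a fiber of $\Phi$ solves \eqref{eq:lin} with $\xi=\eta=0$, so it vanishes at a regular point. By Lemmas \ref{lem:irr} and \ref{lem:reg}, the closed image of $\Phi$ is an irreducible hypersurface $\mathcal H_r\subset\cA\times\cC$. All preimages of a generic point of $\mathcal H_r$ are regular. By generic smoothness, the differential of $\Phi$ at each of them maps onto the tangent hyperplane. By Lemma \ref{lem:conormal} there is only one preimage, and $\mathcal H_r\ne\mathcal H_{\tilde r}$ for $r\ne\tilde r$.

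Since $X'e_0\ne0$, the equation of $\mathcal H_r$ involves $C$. So $\cI_r$ dominates $\cA$. Its fiber over a generic $A$ has pure dimension $\dim\cC-1$, and meets any given proper closed subset of $\cI_r$ in smaller dimension. The claims therefore pass to that fiber.
\end{proof}

The same method handles the borderline case of Proposition \ref{prop:edge}.

\begin{lemma}\label{lem:edge}
Let $l=\binom{r+2}2-1$, and exclude {\rm(Lin)} if $r=1$. For generic $A$, the wall $\cW_r$ is a hypersurface, and a generic point on any of its components has $r+1$ preimages.
\end{lemma}

\begin{proof}
At a point with ranks $(r,q)$, let $F$ be the space of matrices supported on the upper left block of size $r+1$ in \eqref{eq:blocks}. As $\dim F=l+1$, the system \eqref{eq:lin} has a nonzero solution with $X'\in F$ and $\lambda'=0$. We replace regularity by the following open conditions: this solution spans all solutions, $X'e_0\ne0$, $\bar\lambda\ne0$, and the determinant of that block of $X+\tau X'$ has $r+1$ distinct roots $\tau$. The last condition implies $\xi\ne0$ and $\im X'=\ker Y$.

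To satisfy them, take $X,Y$ as in Lemma \ref{lem:reg}. Let $X'=E_{01}+E_{11}$ if $r=1$, and $X'=E_{01}+\sum_{i=2}^riE_{ii}$ if $r\ge2$. Choose a basis $F_1,\ldots,F_m$ of $F\cap\{X,X'\}^\perp$, with $F_1=E_{0r}$ if $r\ge2$. Set $A_0=E_{00}$, $A_1=F_1-Y$, $A_i=F_i$ for $i\ge2$, and $C=F_1$. In any solution of \eqref{eq:lin}, the upper left block $\eta E_{rr}$ of $Y'$ is orthogonal to our $X'$. So $\eta=0$, then $\lambda'=0$, and the solution is a multiple of ours. The family (ED) follows from (QP) as in Lemma \ref{lem:reg}.

Suppose two such points over $(A,C)$ have the same form \eqref{eq:conormal}. Then $X'e_0=\tilde X'e_0$ and $\lambda_iX'=\tilde\lambda_i\tilde X'$ for $i\ge1$. Hence $\tilde\lambda_i=\lambda_i$ for $i\ge1$, and $\tilde X'=X'$. It follows that $\ker\tilde Y=\ker Y$, so $\tilde X\in F$ and $\tilde\lambda_0=C\bullet\tilde X=\lambda_0$. Thus $\tilde X=X+\tau X'$, where $\tau$ is one of the $r+1$ roots. Conversely, each root gives a point of the fiber. We conclude as in Proposition \ref{prop:bir}.
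\end{proof}

\section{Projections of the Boundary Variety}\label{s:4}

We treat multidegrees as torus-equivariant Chow classes \cite{Bri}. They are compatible with proper pushforward, and the divisor of a homogeneous rational function of degree $\omega$ on a variety $Z$ has class $\omega[Z]$.

\begin{proposition}\label{prop:bv}
For $1\le r\le d-1$ we have $[BV_r]=\sum_{l\ge1}w_r(l,d)\,s^{N-l}t^{l+1}$.
\end{proposition}

\begin{proof}
Let $S$ be the tautological bundle on the Grassmannian of $k$-planes in $\CC^d$. As in \cite{NRS,BR}, the total space of $\Sym^2S\oplus\Sym^2S^\perp$ maps properly and birationally onto $CV_k$. On this space, $\det X$ is a section of $(\det S)^2$ and $\det Y$ is a section of $(\det S^\perp)^2$. The two line bundles are isomorphic, so $\det Y/\det X$ is a rational function of degree $(d-k)t-ks$. Its zero divisor and its polar divisor are reduced and irreducible. They map birationally onto $BV_k$ and $BV_{k-1}$, because $S=\im X$ at a generic point of the first and $S=\ker Y$ at a generic point of the second. Hence
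\begin{equation}\label{eq:tele}
[BV_k]-[BV_{k-1}]=\bigl((d-k)t-ks\bigr)[CV_k].
\end{equation}
Sum over $k=1,\ldots,r$ and use \eqref{eq:cv}. The term $[BV_0]=d\,s^Nt$ cancels because $\delta(1,d,d-1)=d$.
\end{proof}

The case $k=1$ of \eqref{eq:tele} is in the proof of \cite[Theorem 2.6]{CHS}. The general case is a relative of Schubert's relations among divisors on the space of complete quadrics; see \cite[Proposition 3.4]{MMMSV}.

For (QP), the argument in \cite{CHS} eliminates the coordinate $y_{00}$. We eliminate $y_{00}$, $y_{01}$ and $y_{02}$ in turn, and record what appears at infinity each time. This is a geometric vertex decomposition in the sense of \cite{KMY}. Fix $r$, and write $BV^{(d)}$ for $BV_r$ in size $d$; it is empty if $d\le r$. Refine the grading to
\[
\deg x_{ab}=s-z_a-z_b,\qquad\deg y_{ab}=t+z_a+z_b,
\]
and write
\[
X=\begin{pmatrix}x_{00}&x^T\\ x&X_1\end{pmatrix},\qquad Y=\begin{pmatrix}y_{00}&y^T\\ y&H\end{pmatrix}.
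\]
Let $\Gamma_d^j$ be the closed image of $BV^{(d)}$ under deleting $y_{00},\ldots,y_{0,j-1}$. Let $Q_j\subset\cS^n$ be the cone of matrices $vv^T$ with $v\in\langle e_1,\ldots,e_j\rangle$. Let $J_n^j$ be the closed image of
\[
BV^{(n)}\times Q_j\to\cS^n\times\cS^n,\qquad(X_1,Y_1,R)\mapsto(X_1,Y_1+R).
\]
The symbols $[\Gamma_d^j]$ and $[J_n^j]$ denote the multidegree \emph{multiplied by the degree of the parametrization}. They are zero if the parametrization drops dimension.

\begin{lemma}\label{lem:inf}
Let $1\le r\le d-2$ and $j\le2$. Let the coordinate $y_{0j}$ range over $\PP^1$. The closure of $\Gamma_d^j$ meets $\{y_{0j}=\infty\}$ in the reduced variety
\begin{equation}\label{eq:inf}
\{x_{00}=0,\ x=0,\ (X_1,H)\in J_n^j,\ \ y_{0,j+1},\ldots,y_{0n}\text{ arbitrary}\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:rec}
[\Gamma_d^j]=(t+z_0+z_j)\,[\Gamma_d^{j+1}]+\prod_{i=0}^n(s-z_0-z_i)\cdot[J_n^j].
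\end{equation}
\end{lemma}

\begin{proof}
Suppose $y_{00}\ne0$, and let $Y_1=H-yy^T/y_{00}$ be the Schur complement. Then $(X,Y)\in BV^{(d)}$ if and only if $(X_1,Y_1)\in BV^{(n)}$ and $XYe_0=0$. So $(X_1,Y_1,y_{00},y)$ are birational coordinates on $BV^{(d)}$.

We work in the chart $\sigma=1/y_{0j}$. Put $v=\sigma y$ if $j=0$, and $v=\sigma He_j$ if $j\ge1$. The equation $XYe_j=0$ says that $x+X_1v=0$ and $x_{00}-v^TX_1v=0$. We take these two left sides as coordinates in place of $x$ and $x_{00}$. If $j=0$, we also replace $H$ by $H-\sigma yy^T$. If $j\ge1$, we replace $(X_1,H)$ by $(h^TX_1h,\,h^{-1}Hh^{-T})$, where
\[
h=I_n+\sigma\sum_{i>j}y_{0i}\,e_ie_j^T\ \in SL_n.
\]
In either case the change of coordinates is a polynomial automorphism of the chart, and it is the identity on $\{\sigma=0\}$.

For $j\ge1$ we have $h^{-1}y=y^\flat:=(y_{01},\ldots,y_{0j},0,\ldots,0)^T$. Hence
\[
h^{-1}Hh^{-T}=h^{-1}Y_1h^{-T}+R,\qquad R=y^\flat(y^\flat)^T/y_{00}\in Q_j.
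\]
The pair $(h^TX_1h,h^{-1}Y_1h^{-T})$ ranges over $BV^{(n)}$. For fixed $y_{0j}\ne0$, the map $(y_{00},\ldots,y_{0,j-1})\mapsto R$ is birational onto $Q_j$. Thus, for every $j$, the parametrization of $\Gamma_d^j$ in the new coordinates is birationally the product of that of $J_n^j$ with the identity in $(\sigma,y_{0,j+1},\ldots,y_{0n})$. This proves \eqref{eq:inf}, and shows that the two parametrizations have equal degree.

For \eqref{eq:rec}, take the divisor of $y_{0j}$ on the closure of $\Gamma_d^j$ and push it forward along $\PP^1$. Its zero part is a coordinate hyperplane section of $\Gamma_d^j$, so it has the same multidegree as $\Gamma_d^j$. Its polar part is \eqref{eq:inf}.
\end{proof}

Formula \eqref{eq:rec} also holds for $j=0$ and $r=d-1$, since then $Y=0$ and $J_n^0$ is empty.

\begin{proposition}\label{prop:coef}
Let $1\le r\le d-2$ and set $z=0$. For $j=0,1,2,3$, the coefficient of $s^{N-l}t^{l+1-j}$ in $[\Gamma_d^j]$ is $\beta_{SDP}$, $\beta_{QP}$, $\beta_{ED}$, $\beta_{Lin}$ respectively.
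\end{proposition}

\begin{proof}
At $z=0$, formula \eqref{eq:rec} reads $t[\Gamma_d^{j+1}]=[\Gamma_d^j]-s^d[J_n^j]$. We have $J_n^0=BV^{(n)}$, and $J_n^1$ is the cylinder over $\Gamma_n^1$, so $[J_n^1]=[\Gamma_n^1]$. With Proposition \ref{prop:bv}, this proves the cases $j\le2$.

It remains to find $[J_n^2]$. The group $GL_2$ of the plane $\langle e_1,e_2\rangle$ preserves $BV^{(n)}$. Its translates of the line $Q_1$ are indexed by $\PP^1$, and they sweep out $Q_2$ birationally. Localization at the two fixed points of $\PP^1$ therefore expresses $[J_n^2]$ as a divided difference (cf.\ \cite{Bri}):
\[
[J_n^2]=\frac{U(z_1,z_2)-U(z_2,z_1)}{z_2-z_1},\qquad U=[J_n^1].
\]
At $z=0$ this is $(\partial_{z_2}-\partial_{z_1})U$. Now use \eqref{eq:rec} in size $n$, with indices $1,\ldots,n$:
\begin{equation}\label{eq:recn}
[BV^{(n)}]=(t+2z_1)\,U+\prod_{i=1}^n(s-z_1-z_i)\cdot P,\qquad P=[BV^{(n-1)}].
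\end{equation}
The left side is symmetric in $z_1,\ldots,z_n$. The polynomial $P$ is free of $z_1$ and symmetric in $z_2,\ldots,z_n$. It is unchanged by $(s,t,z_i)\mapsto(s+2\epsilon,t-2\epsilon,z_i+\epsilon)$, because the degrees of all coordinates are. So $(n-1)\partial_{z_2}P=2(\partial_t-\partial_s)P$ at $z=0$. Applying $\partial_{z_2}-\partial_{z_1}$ to \eqref{eq:recn} at $z=0$ gives
\[
0=t[J_n^2]-2U+ns^{n-1}P+\frac{2s^n}{n-1}(\partial_t-\partial_s)P.
\]
Since $P$ is homogeneous of degree $\binom n2+1$, Euler's relation turns this into
\[
t[J_n^2]=2U-\frac{2s^{n-1}}{n-1}\bigl((s+t)\partial_tP-P\bigr).
\]
The coefficient of $s^{N-d-l}t^l$ on the right is
\[
2w(l,d-1)-2w(l,d-2)-\frac2{d-2}\Bigl((l+1)w(l,d-2)+(l-1)w(l-1,d-2)\Bigr).
\]
Subtracting it from $\beta_{ED}$ gives $\beta_{Lin}$.
\end{proof}

\section{Counting along a Line of Costs}\label{s:5}

A multidegree counts points in a product of two independent generic linear spaces. The two spaces that come from \eqref{eq:crit} are not independent, as both involve $A_1,\ldots,A_m$. We show that this does not change the count.

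Fix $1\le r\le d-2$ and the family $j$, and put $M=\langle E_{00},\ldots,E_{0,j-1}\rangle$. The cone $\Gamma_d^j$ defines an irreducible variety $Z\subset\PP(\cS^d)\times\PP(\cS^d/M)$ of dimension at most $N-3$. The locus that could cause trouble is
\[
Z_0=\{(X,Y)\in Z:\ X\perp M\text{ and }X\bullet Y=0\}.
\]

\begin{lemma}\label{lem:z0}
We have $\dim Z_0\le N-j-2$.
\end{lemma}

\begin{proof}
This is clear for $j\le1$. For $j=2$ it holds because $x_{00}$ does not vanish identically on $Z$. Let $j=3$. We must bound the dimension of the affine cone over $Z_0$ by $N-3$. Every point of $\Gamma_d^3$ comes from $BV_r$ or from one of the three varieties \eqref{eq:inf}, which have dimension at most $N-2$.

On the first two of these, $y_{02}$ is a free coordinate, so their images have dimension at most $N-3$. The third is irreducible. On it, $X\bullet Y=X_1\bullet R$ with $R\in Q_2$, and this is not identically zero.

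In $BV_r$, the complement of the dense orbit has dimension $N-3$. The dense orbit is a fiber bundle over the matrices $X$ of rank $r$. If $r\ge2$, write $X=GG^T$ with $G$ of size $d\times r$ to see that $x_{00}=x_{01}=0$ has codimension two there. If $r=1$, then $x_{00}=0$ defines the irreducible divisor $Xe_0=0$. At its generic point $H$ has rank $n-1$, so there is a vector $v$ with $0\ne Hv\in\langle e_1,e_2\rangle$. The change of basis $e_0\mapsto e_0+\tau v$ fixes $X$ and $H$, and replaces $y$ by $y+\tau Hv$. So the projection has positive-dimensional fibers on this divisor, and the image has dimension at most $N-3$.
\end{proof}

\begin{proposition}\label{prop:count}
Fix generic constraints and a generic line in $\cC$. The number of points of $\cI_r$ over this line is the coefficient of $s^{N-l}t^{l+1-j}$ in $[\Gamma_d^j]$ at $z=0$.
\end{proposition}

\begin{proof}
Write the line as $C_0+\tau C_1$. The count is unchanged if we add multiples of $A_0$ to $C_0$ and $C_1$, or change basis by $\diag(1,g)$. In (ED), we may thus let the lower right block of $C_0$ be generic, and use $g$ to normalize $C_1=E_{01}$ instead. In (Lin), we may take $C_1=E_{01}$ and $C_0=E_{02}$. So, in family $j$, the first $j$ of the three matrices $A_0,C_1,C_0$ form the given basis of $M$. The others, say $T_1,\ldots,T_{3-j}$, are generic.

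Let $\Omega$ be the set of tuples $\omega=(A_1,\ldots,A_m,T_1,\ldots,T_{3-j})$ that are independent modulo $M$. Put
\[
L_\omega=\PP(\langle A_1,\ldots,A_m\rangle^\perp)\times\PP\bigl((\langle\omega\rangle+M)/M\bigr)\simeq\PP^{N-l}\times\PP^{l+1-j}.
\]
A point of $Z$, with chosen representatives $(X,Y)$, lies in $L_\omega$ if and only if
\begin{equation}\label{eq:inc}
A_i\bullet X=0\ \ (1\le i\le m),\qquad\sum_i\mu_iA_i+\sum_k\nu_kT_k\equiv Y\pmod M
\end{equation}
for some nonzero $(\mu,\nu)\in\CC^m\times\CC^{3-j}$, which is then unique. For fixed $X,Y,\mu,\nu$, these are $m+N-j$ linear equations in $\omega$. A relation among their left sides consists of $a\in\CC^m$ and $R\in M^\perp$ with $a_iX+\mu_iR=0$ and $\nu_kR=0$ for all $i,k$. A nonzero relation exists only if $\nu=0$ and $X\perp M$. It is then unique up to scaling, and the equations are consistent only if $X\bullet Y=0$.

By Lemma \ref{lem:z0}, the solutions $(X,Y,\mu,\nu,\omega)$ with dependent equations form a set of dimension at most
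\[
\dim Z_0+m+\dim\Omega-(m+N-j-1)\ <\ \dim\Omega.
\]
They do not occur for generic $\omega$. The other solutions form an open subset of an affine bundle over an irreducible base. This family has dimension $\dim\Omega+\dim Z-(N-3)$, and it is smooth over the smooth locus of $Z$. If $\dim Z<N-3$, then a generic $L_\omega$ misses $Z$. Otherwise, by generic smoothness, it meets $Z$ transversally, and only inside any prescribed dense open subset. In both cases, the coefficient in the statement is the number of points of the projectivization of $BV_r$, with $Y\notin M$, that lie over $Z\cap L_\omega$.

Each point of $\cI_r$ over our line gives such a point. Indeed, $Y\notin M$ holds for $j\le2$ because $C_0$ has coefficient $1$ in $Y$, and for $j=3$ by \eqref{eq:obs}. Conversely, such a point scales uniquely to a point of $\cI_r$, provided that $A_0\bullet X$ and the coefficient of $C_0$ in $Y$ are nonzero.

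To check this for generic $\omega$, pull our family back to the projectivization of $BV_r$. The result is irreducible of dimension $\dim\Omega$, so it suffices that neither quantity vanishes identically. For $j\ge1$ the first is $x_{00}$. For $j=0$ we can vary $A_0$ freely and solve \eqref{eq:inc} for $C_0$. For $j\le2$ the second quantity is a coordinate of $\nu$. For $j=3$ it changes when we add $x_{00}E_{02}-2x_{02}E_{00}$ to some $A_i$ with $\mu_i\ne0$, and this preserves \eqref{eq:inc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:bir}, only the degree remains to be found. A generic line meets $\cW_r$ in $\deg\cW_r$ points, and each has one preimage in $\cI_r$. Propositions \ref{prop:count} and \ref{prop:coef} count these preimages.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
The matrices of rank at most $r$ form a cone of dimension $rd-\binom r2$. If this is at most $m$, then $m$ generic hyperplanes meet the cone only in $0$, and $\cW_r$ is empty.

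Let $l<\binom{r+2}2-1$. At a point of $\cI_r$ with ranks $(r,q)$, the solutions of the linear constraints with image in $\ker Y$ form an affine space of dimension at least two. In it, rank at most $r$ is a single equation. So $\Phi$ has positive-dimensional fibers, and Lemma \ref{lem:irr} gives codimension at least two.

For $l=\binom{r+2}2-1$, combine Lemma \ref{lem:edge} with Propositions \ref{prop:count} and \ref{prop:coef}. In (Lin) with $r=m=1$, the lower right block of $A_1$ is invertible and $\lambda_1\ne0$. This forces $\rank Y\ge n$, so the fiber of $\cI_1$ is empty.
\end{proof}

\section{Boundaries of the Real Regions}\label{s:6}

Now let the constraints be real and generic, and assume that \eqref{eq:sdp} has a positive definite feasible matrix. Let $\cD$ be the open convex set of real costs in $\cC$ such that $C-\sum\lambda_iA_i\succ0$ for some $\lambda$. For (ED), and whenever the feasible set of \eqref{eq:sdp} is bounded, $\cD$ contains all real costs. The region $\cR_r$ is the set of $C\in\cD$ for which \eqref{eq:crit} has a solution with $X,Y\succeq0$ of ranks $r$ and $d-r$. Boundaries are taken in $\cD$. Note that $\cW_0=\emptyset$.

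\begin{theorem}\label{thm:real}
Let $1\le r\le d-2$. In each of the four families the following hold.
\begin{enumerate}
\item[(a)] The boundary $\partial\cR_r$ is contained in $\cW_{r-1}\cup\cW_r$.
\item[(b)] If $\cR_r$ and $\cR_{r+1}$ have interior points, then $\partial\cR_r\cap\partial\cR_{r+1}$ lies in $\cW_r$ and has codimension one in $\cD$.
\item[(c)] If \eqref{eq:range} holds, then strict feasibility and the hypothesis of {\rm(b)} hold on a nonempty open set of real constraints.
\end{enumerate}
\end{theorem}

\begin{proof}
For $C\in\cD$, optimal solutions exist, and every primal optimum $X$ and dual optimum $Y$ satisfy $XY=0$ \cite[Theorem 3]{NRS}. They are locally bounded in $C$, since $X\bullet Y^\circ+X^\circ\bullet Y=X^\circ\bullet Y^\circ$ for strictly feasible $X^\circ,Y^\circ$. Hence the set $\cG_k$ of costs with an optimal pair in $CV_k$ is closed in $\cD$. These sets cover $\cD$, and $\cG_k\setminus\cR_k\subseteq\cW_{k-1}\cup\cW_k$. If $C\in\cG_k\cap\cG_{k'}$ with $k<k'$, we combine the two optimal pairs into one with
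\begin{equation}\label{eq:mix}
\rank X\le k\qquad\text{and}\qquad\rank Y\le d-k'.
\end{equation}
Thus $C\in\cW_k\cap\cW_{k'-1}$. So a point of $\cG_r$ outside $\cW_{r-1}\cup\cW_r$ lies in no other $\cG_k$, and it is interior to $\cR_r$. This proves (a) and the inclusion in (b).

Join the interiors of $\cR_r$ and $\cR_{r+1}$ by a generic segment. All walls are proper subvarieties, by Lemma \ref{lem:irr} and because $\cW_{d-1}\subseteq\langle A_0,\ldots,A_m\rangle$. So the segment meets them in finitely many points, and between these it stays in a single region. By Lemma \ref{lem:irr}, the costs with a solution satisfying $\rank X+\rank Y\le d-2$ have codimension at least two, and the segment avoids them. By \eqref{eq:mix}, the rank changes by at most one at each crossing. Hence the segment meets $\partial\cR_r\cap\partial\cR_{r+1}$. It would miss a semialgebraic set of codimension two, so (b) follows.

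For (c), start from the real point in the proof of Lemma \ref{lem:reg}. For small $\epsilon>0$ and large $\kappa$, the matrices
\[
X+\epsilon\bigl(X'+Y+\tfrac q2E_{0r}\bigr)\qquad\text{and}\qquad Y+Y'+\kappa X
\]
are positive definite, and they are primal and dual feasible respectively. Strict feasibility persists for nearby data.

Move the pairs $(X+\theta E_{rr},Y)$, for small real $\theta$, by a local slice in $GL_d(\RR)$ transverse to the stabilizer of $(X,Y)$. They fill a manifold of dimension $N$ whose tangent space is $\{\eta=0\}$ in \eqref{eq:blocks}. This space contains no nonzero solution of \eqref{eq:lin}. By the implicit function theorem, for all nearby $(A,C)$ the manifold contains a solution of \eqref{eq:crit}, with a smooth coordinate $\theta(A,C)$. If a variation $\dot C$ leaves $\theta$ stationary, then $X'\bullet\dot C=0$ by Lemma \ref{lem:conormal}(a). Since $X'e_0\ne0$, we can make $\theta$ positive by moving $C$ inside $\cC$. This gives interior points of $\cR_{r+1}$, for all nearby $A$. The pairs $(X,Y+\theta E_{rr})$ do the same for $\cR_r$.

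For (ED), first replace the cost by $Y+Y'+\kappa X$. This changes only $\lambda$, which the argument does not use. A real change of basis $\diag(1,g)$ then makes the lower right block equal to $I_n$.
\end{proof}

A wall can be reducible over $\CC$, for instance when $V_{\bf f}$ is finite, and some of its components may not be real. The degree counts in \cite{CHS} include all conjugate components. We follow that convention. Take constraints whose free entries are algebraically independent, and let $\partial_{\rm alg}\cR_r$ be the Zariski closure of $\partial\cR_r$ over the field $\mathbb K$ that they generate.

\begin{corollary}
If $r-1$ and $r$ satisfy \eqref{eq:range}, and $\cR_{r-1},\cR_r,\cR_{r+1}$ have interior points, then $\partial_{\rm alg}\cR_r=\cW_{r-1}\cup\cW_r$. Its degree is the sum of the two degrees given by Theorem \ref{thm:main}. If $3\le l\le d$ and $\cR_1,\cR_2$ have interior points, then $\partial_{\rm alg}\cR_1=\cW_1$.
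\end{corollary}

\begin{proof}
The variety $\cI_r$ is irreducible and defined over $\mathbb Q$. So its generic fiber over $\cA$ is irreducible over $\mathbb K$, and the same holds for $\cW_r$. Now apply Theorems \ref{thm:real} and \ref{thm:main}.
\end{proof}

\begin{remark}
If $\cD$ is not the whole space, a region can have further boundary on $\partial\cD$. For (QP) on the hyperbola $x_1x_2=1$, the region $\cR_1$ is dense in $\cD=\{c_{11}>0,\ c_{22}>0\}$. Such pieces are counted neither here nor in the formulas of \cite{CHS}.
\end{remark}

We finish with the conjectures. Write $f_i=x^TP_ix+2a_i^Tx+\alpha_i$. Let $H(\lambda)=I_n-\sum_{i\ge1}\lambda_iP_i$ for (ED), and $H(\lambda)=-\sum_{i\ge1}\lambda_iP_i$ for (Lin). In affine coordinates, and up to sign, the map $\pi$ of \cite[Section 5]{CHS} is
\begin{equation}\label{eq:pi}
V_{\bf f}\times\{\lambda\in\CC^m:\det H(\lambda)=0\}\to\CC^n,\qquad(x,\lambda)\mapsto H(\lambda)x-\sum_i\lambda_ia_i.
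\end{equation}
For (Lin) this map is homogeneous in $\lambda$, and $\pi$ is its projectivization, which has the same degree.

\begin{theorem}
Let $2\le m\le n$ and let ${\bf f}$ be generic. Then $\deg(\pi)=1$ for both {\rm(ED)} and {\rm(Lin)}. The boundary degrees of the SDP-exact regions are
\[
\beta_{ED}=m\,2^m\binom nm\qquad\text{and}\qquad\beta_{Lin}=2^m\,n\binom{n-2}{m-2}.
\]
If $m<n$ and $V_{\bf f}$ has a real point, then for {\rm(ED)} the Zariski closure of $\partial\cR_1$ over $\CC$ is an irreducible hypersurface of degree $m2^m\binom nm$.
\end{theorem}

\begin{proof}
A matrix of rank one that satisfies the constraints is $X=(1,x^T)^T(1,x^T)$ with $x\in V_{\bf f}$. The equation $XY=0$ determines $\lambda_0$, and says that the linear part of the cost is given by \eqref{eq:pi}, up to sign. It also implies $\rank Y=\rank H(\lambda)$. So, apart from the free constant term, \eqref{eq:pi} is the restriction of $\Phi$ to a fiber of $\cI_1$. It has degree one by Theorem \ref{thm:main}.

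From $\delta(l,d,d-1)=2^{l-1}\binom dl$ \cite[Theorem 11]{NRS} we get
\[
w_1(l,d)=2^{l-1}(l-1)\binom{d+1}{l+1}=m\,2^m\binom{n+2}{m+2}.
\]
Pascal's rule gives $\beta_{QP}=m2^m\binom{n+1}{m+1}$ and $\beta_{ED}=m2^m\binom nm$. The fourth formula becomes
\[
\beta_{Lin}=m\,2^m\left(\binom nm-\frac{m+1}{n-1}\binom n{m+1}\right)=2^m\,n\binom{n-2}{m-2}.
\]

For the last claim, both factors in \eqref{eq:pi} are irreducible by Bertini's theorem, so $\cW_1$ is irreducible. The Jacobian of ${\bf f}$ has rank $m$ along $V_{\bf f}$. Near a real point we can therefore solve $f_i(x)=-\epsilon\,{\rm trace}(P_i)$ for small $\epsilon>0$. This yields a positive definite feasible matrix, with lower right block $xx^T+\epsilon I_n$. Hence $\partial\cR_1\subseteq\cW_1$ by Theorem \ref{thm:real}(a).

Conversely, let $x$ be a real point of $V_{\bf f}$, and let $H(\lambda)\succeq0$ be singular. The image $u$ of $(x,\lambda)$ is in the closure of $\cR_1$, since $H(\tau\lambda)\succ0$ for $0\le\tau<1$. If $u$ were in $\cR_1$, then $x$ would be the unique optimum and $\lambda$ its unique multiplier, forcing $H(\lambda)\succ0$. So $u\in\partial\cR_1$. These pairs $(x,\lambda)$ form a set of real dimension $n-1$, which is Zariski dense in the source of \eqref{eq:pi}. Thus $\partial\cR_1$ is Zariski dense in $\cW_1$.
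\end{proof}

\end{document}
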